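\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{A Counting Proof of the Points-Polynomials Incidence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tamo proved that over a finite field of order $Q$, the number of incidences between $p$ points in the plane and $\ell$ polynomials of degree less than $k$ differs from $\ell p/Q$ by at most $\sqrt{\ell p(Q+\ell(k-1))(1-1/Q)}$. His proof determines the singular value decomposition of the incidence matrix. We prove the same inequality, for every $Q$ and every $k\geq 1$, in a few lines and without characters, eigenvalues or a variance computation. The observation is that the theorem requires no cancellation. The deviation from $\ell p/Q$ is a difference of two nonnegative terms, and a direct count shows that neither term exceeds the claimed bound.
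\end{abstract}

\section{Introduction}
Incidence theorems bound the number of pairs, formed by a point and a curve from two given sets, in which the point lies on the curve. The model result is the Szemer\'edi--Trotter theorem \cite{ST83} for lines in the real plane. Over prime fields, Bourgain, Katz and Tao \cite{BKT04} obtained the first nontrivial bound of this kind. For large sets, Vinh used the spectrum of the incidence graph to prove the following estimate. Throughout, $\F$ is a finite field of order $Q$, and $I(L,P)$ is the number of incidences between $L$ and $P$.

\begin{thm}[\cite{Vin11}; see also \cite{MP16}]
\label{vinh}
Every set $L$ of lines and every set $P$ of points in $\F^2$ satisfy
\[
\Big|I(L,P)-\frac{|L||P|}{Q}\Big|\leq\sqrt{|L||P|Q}.
\]
\end{thm}

Tamo \cite{Tam23} replaced lines by graphs of polynomials. Write $\F^k[x]$ for the set of polynomials over $\F$ of degree less than $k$, and call $f$ incident to $(\alpha,\beta)$ if $f(\alpha)=\beta$. The purpose of this paper is to give a simple proof of his main result \cite[Theorem 1.2]{Tam23}.

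\begin{restatable}{thm}{mainthm}
\label{main}
For every $k\geq 1$, $L\subseteq\F^k[x]$ and $P\subseteq\F^2$,
\[
\Big|I(L,P)-\frac{|L||P|}{Q}\Big|
\leq\sqrt{|L||P|\big(Q+|L|(k-1)\big)\Big(1-\frac1Q\Big)}
\leq\sqrt{|L||P|\big(Q+|L|k\big)}.
\]
\end{restatable}

The original proof, which is the only one we know of in the literature, diagonalizes multiplication operators in two group algebras. From these it obtains the left and right singular vectors of the incidence matrix, and it then estimates the projections of the indicator vectors of $L$ and $P$ onto them.

Theorem \ref{vinh} has elementary proofs, due to Cilleruelo \cite{Cil12} and to Murphy and Petridis \cite{MP16}. The latter is the closest to our work. It takes the number of lines through a point, computes its mean and variance over the whole plane, and applies the Cauchy--Schwarz inequality to the deviations from the mean. Shangguan, Yang and Zhang \cite{SYZ25} combined this method with a spectral estimate to prove a different bound for polynomials. The method also adapts to Theorem \ref{main} (see Remark \ref{variance}).

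The spectral and the variance methods are both designed to detect cancellation between $I(L,P)$ and $|L||P|/Q$. We observe that Theorem \ref{main} needs none. Indeed, each of these two nonnegative numbers is at most
\[
\sqrt{|L||P|\big(Q+|L|(k-1)\big)},
\]
and hence so is the distance between them. For $I(L,P)$ this is the classical count of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST54} and Johnson \cite{Joh62}. A form of that count for polynomials appears in \cite[(6)]{SYZ25}, as the baseline against which spectral bounds are measured. For $|L||P|/Q$ it comes from $|P|\leq Q^2$. To gain the factor $1-1/Q$, we simply count non-incidences in place of all pairs. The classical count is not ours; our contribution is the deduction from it of the full two-sided theorem.

The same argument gives a slightly sharper bound on each side.

\begin{restatable}{prop}{sides}
\label{one-sided}
For every $k\geq 1$, $L\subseteq\F^k[x]$ and $P\subseteq\F^2$,
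\[
-|L|\sqrt{|P|\Big(1-\frac1Q\Big)}
\leq I(L,P)-\frac{|L||P|}{Q}
\leq\Big(1-\frac1Q\Big)\sqrt{|L||P|\big(Q+|L|(k-1)\big)}.
\]
\end{restatable}

\vspace{0.4cm}
\noindent\textbf{Application to Reed-Solomon codes.}
Tamo used Theorem \ref{main} to show that a Reed-Solomon (RS) code of length $n$ and rate $R$ is average-radius list-decodable up to radius $1-\sqrt R-\varepsilon$, with list size $\lceil Q/(2\varepsilon n\sqrt R)\rceil$. The count in our proof gives this directly, without the factor $Q/n$. In that form it is an instance of the known average-radius Johnson bound \cite{GN14,RW14}.

\vspace{0.4cm}
\noindent\textbf{Organization.}
Section \ref{prelim} fixes notation, and Section \ref{counts} contains the two counts. Section \ref{applications} deduces Theorem \ref{main}, Proposition \ref{one-sided} and the result on RS codes. None of the proofs relies on a cited result.

\section{Preliminaries and Notations}
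\label{prelim}
The graph $\Gamma_f=\{(\alpha,f(\alpha)):\alpha\in\F\}$ of a polynomial $f$ has exactly $Q$ points. If $f,g\in\F^k[x]$ are distinct, then $|\Gamma_f\cap\Gamma_g|\leq k-1$, because $f-g$ has at most $k-1$ roots. Given $L\subseteq\F^k[x]$ and $P\subseteq\F^2$, we write
\[
\ell=|L|,\qquad p=|P|,\qquad I=I(L,P),\qquad N=\ell p-I,\qquad M=\ell p\big(Q+\ell(k-1)\big).
\]
Thus $N$ counts the \emph{non-incidences}, the pairs $(f,v)\in L\times P$ with $v\notin\Gamma_f$.

\section{Counting Incidences and Non-Incidences}
\label{counts}
We start with the classical count of \cite{KST54,Joh62}.

\begin{lemma}
\label{inc}
$I^2\leq M$.
\end{lemma}

\begin{proof}
Let $r(v)$ be the number of $f\in L$ with $v\in\Gamma_f$. By the Cauchy--Schwarz inequality,
\[
I^2=\Big(\sum_{v\in P}r(v)\Big)^2\leq p\sum_{v\in P}r(v)^2
=p\sum_{f,g\in L}|\Gamma_f\cap\Gamma_g\cap P|
\leq p\big(\ell Q+\ell^2(k-1)\big)=M,
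\]
since a pair $(f,g)$ contributes at most $Q$ if $f=g$, and at most $k-1$ otherwise.
\end{proof}

\begin{lemma}
\label{noninc}
$N^2\leq Q(Q-1)\,\ell^2p\leq Q(Q-1)M$.
\end{lemma}

\begin{proof}
Each graph misses exactly $Q(Q-1)$ points of the plane, so $N\leq\ell Q(Q-1)$. Multiplying this by $N\leq\ell p$ gives the first inequality. The second follows from $\ell\leq Q+\ell(k-1)$, which is clear for $k\geq2$, and holds for $k=1$ because there are only $Q$ constant polynomials.
\end{proof}

\section{Applications}
\label{applications}

\subsection{The Bound on Point-Polynomial Incidences}
We recall the statement and complete its proof.

\mainthm*

\begin{proof}
Since $\ell p=I+N$,
\begin{equation}
\label{split}
I-\frac{\ell p}{Q}=\Big(1-\frac1Q\Big)I-\frac NQ.
\end{equation}
By Lemmas \ref{inc} and \ref{noninc}, both $(1-1/Q)I$ and $N/Q$ lie between $0$ and $\sqrt{(1-1/Q)M}$. They therefore differ by at most $\sqrt{(1-1/Q)M}$, which is the first inequality. The second is immediate.
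\end{proof}

Keeping the two terms apart gives the refinement.

\sides*

\begin{proof}
The right-hand side of \eqref{split} lies between $-N/Q$ and $(1-1/Q)I$. Now apply the first inequality of Lemma \ref{noninc} to $N$, and Lemma \ref{inc} to $I$.
\end{proof}

\begin{remark}
\label{variance}
For comparison, we record what the method of Murphy and Petridis \cite{MP16} gives here. The mean of $r$ over the plane is $\ell/Q$. Subtract it, apply Cauchy--Schwarz, extend the sum from $P$ to $\F^2$, expand the variance and count pairs as in Lemma \ref{inc}:
\[
\Big(I-\frac{\ell p}{Q}\Big)^2\leq p\sum_{v\in\F^2}\Big(r(v)-\frac\ell Q\Big)^2
=p\Big(\sum_{v\in\F^2}r(v)^2-\ell^2\Big)\leq\ell p\big(Q+\ell(k-2)\big).
\]
To reach Theorem \ref{main} for all parameters, one inserts the further estimate $\ell^2\geq\frac1Q\sum_v r(v)^2$ before counting pairs. This route is also short, and our saving over it is in ingredients more than in length. The mean, the centering, the sum over the whole plane and the variance identity all disappear, and their place is taken by the fact that a graph misses $Q(Q-1)$ points.

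Centering does yield more, namely $k-2$ in place of $k-1$. That is the form in which Tamo's bound is quoted in \cite[(2)]{SYZ25}, and for $k=2$ it is Theorem \ref{vinh} for non-vertical lines. We do not claim that our two lemmas give this form, or the separate refinement for lines in \cite[Proposition 1.3]{Tam23}.
\end{remark}

\begin{remark}
The same observation proves the case $d\geq2$ of the point-variety theorem of Kong and Tamo \cite[Theorem 1.2]{KT24}, which was also obtained by a singular value decomposition. For $p$ points of $\F^{n+d}$ and $\ell$ varieties from a certain family, it states that
\[
|I-\ell p/Q^d|\leq\sqrt{M'},\qquad\text{where } M'=\ell p(Q^n+\ell Q^{n-1}).
\]
The varieties are graphs of maps $\F^n\to\F^d$. Two distinct maps differ in some coordinate by $c_0+\sum_j c_jx_j^{b_j}$, where the coefficients are not all zero and each $x\mapsto x^{b_j}$ permutes $\F$. Two varieties thus share at most $Q^{n-1}$ points, and the proof of Lemma \ref{inc} gives $I^2\leq M'$. Since $p\leq Q^{n+d}$, we also have $(\ell p/Q^d)^2\leq\ell^2pQ^{n-d}\leq M'$, and the bound follows.
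\end{remark}

\subsection{Average-Radius List-Decoding of RS Codes}
Let $1\leq k<n\leq Q$, and let $\alpha_1,\ldots,\alpha_n\in\F$ be distinct. The corresponding RS code is $\{(f(\alpha_1),\ldots,f(\alpha_n)):f\in\F^k[x]\}$, and its rate is $R=k/n$. A code in $\F^n$ is $(\rho,t)$-\emph{average-radius list-decodable} if any $t+1$ distinct codewords have average relative Hamming distance greater than $\rho$ from every $z\in\F^n$. The following form of the Johnson bound (compare \cite{RW14}) recovers \cite[Theorem 5.1]{Tam23}, since $n\leq Q$.

\begin{thm}
For $0<\varepsilon<1-\sqrt R$, every RS code of rate $R$ is $(1-\sqrt R-\varepsilon,t)$-average-radius list-decodable with $t=\lceil 1/(2\varepsilon\sqrt R)\rceil$.
\end{thm}

\begin{proof}
Let $L$ consist of the polynomials of $\ell=t+1$ distinct codewords, let $z\in\F^n$, and put $P=\{(\alpha_i,z_i):1\leq i\leq n\}$. In the proof of Lemma \ref{inc}, a pair with $f=g$ now contributes at most $|P|=n$. Hence $I^2\leq\ell n(n+\ell(k-1))$, and
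\[
\Big(\frac{I}{\ell n}\Big)^2\leq\frac1\ell+\frac{k-1}{n}<2\varepsilon\sqrt R+R<(\sqrt R+\varepsilon)^2.
\]
The average relative distance of the codewords from $z$ equals $1-I/(\ell n)$, so it exceeds $1-\sqrt R-\varepsilon$.
\end{proof}

\end{document}
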